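# Monopoly pricing with buyer search: non-identical items and the value of the cart

Claude

*Autonomous unpublished manuscript*

**Abstract.** A store displays $m$ items in pages of size $k$. A unit-demand buyer turns the page only while her utility keeps growing by her search cost $\Delta$. Gravin and Tang introduced this model and showed that, for i.i.d. values, using some items as bait is approximately optimal. They asked what happens when the priors differ, and when the seller can see the buyer's cart. We study both questions for independent, finitely supported priors on $[0,V]$ and non-negative prices.

Bait mechanisms remain optimal within a constant factor, and we characterize the optimal revenue up to such a factor. We give a randomized constant approximation in time polynomial in the input size and $V/\Delta$, and a randomized $O(\min\{k,\log m\})$-approximation in time polynomial in the input size alone. Unlike static pricing, the problem has no PTAS unless P = NP, already for $k=3$. For every fixed $k\ge3$, seeing the cart can multiply the revenue by $\Omega(m^{(k-2)/(2k-3)})$, and this is tight up to a factor logarithmic in $V/\Delta$. For i.i.d. values the gain is only $O(k^2)$.

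## 1 Introduction

The classical theory of multi-item pricing lets the buyer compare every offer. An online shopper sees a few offers at a time and leaves once further browsing seems unrewarding. The seller must therefore use one inventory for two purposes: to earn revenue and to keep the buyer looking.

Gravin and Tang [13] gave a simple model of this tension. They showed that a constant fraction of the optimal revenue can be earned by showing cheap *bait* items, which improve from page to page, next to *expensive* items. Their items are statistically identical, so the seller never has to decide which item plays which role. They left open whether the decomposition survives for non-identical priors, and which features of the priors would govern it. They also asked about a seller who observes the buyer's current favorite item, her *cart*. These questions are related: for a fixed page size, the cart has little value with identical items and can have very large value with non-identical ones.

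**Model.** The buyer's values for the items are independent. The seller shows pages of at most $k$ priced items and shows each item at most once. The buyer continues as long as every page raises her utility by at least $\Delta$. When a page fails to do so, she takes the best offer she has seen.

### 1.1 Example

Let $k=3$ and $\Delta=1$. The seller has 200 staples, each worth 100 with probability 0.95, and 100 luxuries, each worth 10,000 with probability 0.01. Otherwise an item is worth 0. No item has mean above 100, so a single page earns at most 300. Now consider the following prices.

| | page 1 | page 2 | … | page 100 |
|---|---|---|---|---|
| staple | 99 | 98 | … | 0 |
| staple | 99 | 98 | … | 0 |
| luxury | 9,899 | 9,899 | … | 9,899 |

With probability $0.9975^{100}>0.77$, every page has a valuable staple. Independently, with probability $1-0.99^{100}>0.63$, some luxury is valuable. When both events occur the buyer takes a luxury, so the revenue exceeds 4,800.

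The two kinds of items have almost the same mean. The staples make good bait because they are predictable, and they are predictable enough only in pairs: one staple per page would lose the buyer after about twenty pages. In general, the seller has to pack items into small groups whose best utility is concentrated.

### 1.2 Related Work

The closest work is [13]. We take from it the model, the notion of bait, and the idea of counting the slots that the bait leaves free. We also reuse two of its arguments: separating the odd and the even pages by medians, and bounding the utility given away by the revenue of a single page. We know of no earlier guarantee in this model for non-identical priors or for a seller who sees the cart.

Static unit-demand pricing with independent values has constant approximations [6, 7], which are closely tied to prophet inequalities [15]. Our static benchmark is a threshold bound of this kind. The static problem is NP-hard [8]. Following Cai and Daskalakis [4], Bowers et al. [3] gave a PTAS for all discrete priors. Theorem 3 shows that this does not extend to buyer search.

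Other models of pricing under search use different stopping rules. In the cascade model of Tang and Yuan [16], each product has a given continuation probability. Chawla et al. [5] sell inspections to an optimal searcher and obtain a PTAS.

Our algorithms use a configuration LP, as in the Santa Claus problem [2], and the sample-and-alter method for packing problems [1]. Adaptivity gaps in stochastic optimization were studied by Dean et al. [9] and are often constant. Examples include stochastic probing [14] and batched search [10].

### 1.3 Our Results and Techniques

We define a number $K$, the *effective page size*. It equals $k$ plus the largest number of slots that can be left free by a sequence of bait groups whose best utilities lie, with constant probability, in prescribed increasing intervals.

1. For all independent priors, the optimal revenue is within a constant factor of a static benchmark for one page of size $K$. A bait mechanism achieves this revenue up to a constant (Theorem 1). Unlike in [13], prices depend on the item.
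2. A randomized algorithm finds a constant approximation in time polynomial in the input size and $V/\Delta$. Without the dependence on $V/\Delta$ we obtain $O(\min\{k,\log m\})$, which is constant for every fixed page size (Theorem 2).
3. Some constant loss is unavoidable in polynomial time unless P = NP, even for $k=3$ and polynomially bounded $V/\Delta$ (Theorem 3).
4. For fixed $k\ge3$, the worst-case gain from the cart is $m^{(k-2)/(2k-3)}$, up to a factor logarithmic in $V/\Delta$. For i.i.d. values it is $O(k^2)$ (Theorem 4).

**Techniques.** The main algorithmic obstacle is that the usual rounding losses are unaffordable. Removing a constant fraction of a bait group can increase its failure probability by a polynomial factor. Adding one item to it may fill the page's only free slot. Lemma 3 avoids both losses. It serves a constant fraction of the groups with no loss in total weight and no increase in size, by letting independent samples from the LP repair one another. The hardness proof exploits the gap of width $\Delta$ between an offer that the buyer prefers and an offer that keeps her browsing.

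## 2 Preliminaries

The values $v_1,\dots,v_m$ are independent and have finite supports in $[0,V]$, given explicitly by rational numbers. We assume $m\ge2$, $k\le m$ and $0<\Delta\le V$. Put $J=1+\lfloor\log_2(V/\Delta)\rfloor$.

A mechanism is a sequence of disjoint pages of at most $k$ items, followed by empty pages, with prices $p_i\ge0$. Write $u_i=v_i-p_i$ and $q_i=\Pr[v_i\ge p_i]$. Let $U_0=0$, and let $U_t$ be the maximum of $0$ and the utilities on page $t$. The buyer stops at the first page $\tau$ with $U_\tau<U_{\tau-1}+\Delta$. She buys the best offer on pages $1,\dots,\tau$ if its utility is non-negative. Ties go to the higher price, as in [13], and then to the smaller index. The supremum of the expected revenue $\mathsf{Rev}$ is denoted by $\mathsf{Opt}$. Medians are always chosen in the support.

**Static benchmark.** Maximizing over non-empty sets $E$ of at most $n$ items and over their prices, let
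$$R(n)=\max_{E,\,p}\ \min\Big\{\min_{i\in E}p_i,\ \sum_{i\in E}p_iq_i\Big\}.$$

**Claim 1.**

(a) A maximizer for $R(n)$ can be found in polynomial time.

(b) $R(cn)\le cR(n)$ for $c\in\mathbb N$.

(c) Any $s$ items priced above $R(n)$ satisfy $\sum p_iq_i\le\lceil s/n\rceil R(n)$.

*Proof.* For (a), try each support point as a lower bound on the prices. Maximize each $p_iq_i$ subject to this bound and take the $n$ best items. For (b), keep the $n$ items with the largest $p_iq_i$. For (c), split the items into groups of size at most $n$. ∎

**Ladders.** A *rung* is a set $B$ of at most $k$ priced items, with a *floor* $d\ge0$ and a *length* $w\ge0$. Its *top* is $d+w$, it has $k-|B|$ *free slots*, and its *risk* is
$$\prod_{i\in B}\Pr[u_i<d+\Delta]+\sum_{i\in B}\Pr[u_i>d+w].$$
The risk bounds the probability that the best utility in $B$ lies outside $[d+\Delta,d+w]$. Raising all prices by the same amount *lowers* a rung to any smaller floor without changing its risk.

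**Definition 1.** A *ladder* is a possibly empty sequence of item-disjoint rungs of total risk at most $1/4$, in which each floor is at least the preceding top. The *effective page size* $K$ is $k$ plus the maximum number of free slots in a ladder.

Every subsequence of a ladder is a ladder. Each rung of a ladder is non-empty and has $w\ge\Delta$ and $d<V$.

**Definition 2.** A *bait mechanism* shows the rungs of a ladder in order, followed by one closing page. It places further items in the free slots and on the closing page.

In particular, a single page is a bait mechanism.

## 3 Bait Mechanisms

**Theorem 1.** For all independent priors, $\mathsf{Opt}\le133\,R(K)$, and some bait mechanism earns at least $R(K)/64$.

We start with the upper bound. Fix a mechanism. Call an item *expensive* if its price exceeds $2R(K)$, and a *bait* otherwise. Let $X$ be the number of expensive items that the buyer sees.

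**Claim 2.** On each page, all expensive items have negative utility with probability at least $1/2$. Moreover,
$$\mathsf{Rev}\le\big(3+\mathbf E[X]/K\big)R(K).$$
This holds even if each page is chosen as a function of the values on earlier pages.

*Proof.* By Claim 1(c), the expensive items of a page have $\sum p_iq_i\le R(K)$, so $\sum q_i\le1/2$. The payment is at most $2R(K)+\sum p_i\mathbf 1[v_i\ge p_i]$, where the sum is over the expensive items seen. Whether an item is seen, and at what price, is independent of its value. We may therefore replace each indicator by $q_i$ inside the expectation and apply Claim 1(c). ∎

The upper bound now follows from the next lemma.

**Lemma 1.** For a fixed sequence of pages, $\mathbf E[X]\le130K$.

*Proof.* Let $\phi_t=\Pr[U_t<U_{t-1}+\Delta]$. The events $\{\tau\ge t\}$ and $\{U_{t+1}<U_t+\Delta\}$ are independent, and together they imply $\tau\in\{t,t+1\}$. Hence $\sum_{t\ge1}\Pr[\tau\ge t]\phi_{t+1}\le2-\phi_1$. Since $\Pr[\tau\ge t]$ is non-increasing, we also have $\sum_{t\ge1}\Pr[\tau\ge t]\phi_t\le2$. Thus $e_t=\phi_t+\phi_{t+1}$ satisfies $\mathbf E[\sum_{t\le\tau}e_t]\le4$.

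Cut the pages into consecutive blocks, closing a block as soon as its sum of $e_t$ exceeds $1/16$. The buyer enters at most $65$ blocks in expectation. It remains to show that a block contains at most $2K$ expensive items.

Let $a_t$ be a median of $U_t$. By independence,
$$\Pr[U_t<a_{t-1}+\Delta]\le2\phi_t,\qquad \Pr[U_t>a_{t+1}]\le2\phi_{t+1}.$$
Suppose that page $t$ is not the last of its block. Then $e_t\le1/16$, and in particular $a_{t-1}<a_{t+1}$. Regard its baits as a rung with floor $a_{t-1}$ and top $a_{t+1}$. By Claim 2, the product term of the risk is at most $4\phi_t$. The sum term is at most $-\ln(1-2\phi_{t+1})\le4\phi_{t+1}$.

Consequently, after we remove the last page of the block, its odd pages form a ladder, and so do its even pages. Each expensive item occupies a free slot. The block therefore has at most $2(K-k)+k$ of them. ∎

The lower bound is constructive.

**Lemma 2.** Given a ladder with $S$ free slots, one can compute in polynomial time a bait mechanism with revenue at least $R(k+S)/64$.

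*Proof.* Let $\theta=R(k+S)$, which we may assume is positive. Take a set $E$ of at most $k+S$ items with $p_i\ge\theta$ and $\sum_Ep_iq_i\ge\theta$.

If the last rung has floor above $\theta/16$, a single page with its items at price $\theta/16$ sells with probability at least $3/4$. If some set of at most $k$ items has $\sum\Pr[v_i\ge\theta/4]>1$, a single page with these items at price $\theta/4$ sells with probability at least $1-1/e$. Either case proves the lemma, so assume that neither holds.

Delete the last rung, if there is one. Split the others into two ladders whose numbers of free slots differ by at most $k$. Together with the closing page, each offers at least $\max\{k,S/2\}\ge(k+S)/3$ slots. In one of them, the items of $E$ used as baits account for at most half of $\sum_Ep_iq_i$. Choose that ladder, and fill its slots with the best remaining items of $E$. These *added* items have $\sum p_iq_i\ge\theta/6$.

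Let $h_1,\dots,h_r\le\theta/16$ be the tops of the chosen rungs. Put $h_0=0$ and $h_{r+1}=h_{r+2}=h_r$. An added item on page $t$ is *active* if its utility exceeds $h_t$, and *harmful* if its utility lies in $(h_t,h_{t+1}]$. Offer it at the price in $[p_i/4,p_i/2]$ that minimizes the probability of being harmful. This probability is a step function of the price with polynomially many pieces. For a uniformly random price in the interval, it is at most
$$\frac{4(h_{t+1}-h_t)}{\theta}\Pr[v_i\ge\theta/4].$$
Summing over items and pages, some item is harmful with probability at most $1/4$.

Condition on the best utility of every rung lying in its interval $[d+\Delta,d+w]$. This event has probability at least $3/4$ and is independent of the added items. The buyer then reaches the first page with an active item, if one exists.

Suppose first that an active item exists with probability at least $1/2$. With probability at least $1/4$, one exists and no item is harmful. Every active item then beats all baits up to and including the next page. So once the buyer's favorite is active, it can be replaced only by another active item. She pays at least $\theta/4$, and the revenue is at least $3\theta/64$.

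Otherwise, consider the event that $v_i\ge p_i$ for an added item $i$ and no other item is active. It has probability at least $q_i/2$. Item $i$ then has utility at least $\theta/2>h_r$, so it is bought. These events are disjoint, and the revenue is at least $\frac34\sum_i\frac{q_i}{2}\cdot\frac{p_i}{4}\ge\theta/64$. ∎

This completes the proof of Theorem 1.

## 4 Computing a Bait Mechanism

**Theorem 2.** For independent priors, there are randomized algorithms that output a bait mechanism with expected revenue

(a) $\Omega(\mathsf{Opt})$, in time polynomial in the input size and $V/\Delta$;

(b) $\Omega(\mathsf{Opt}/\min\{k,\log m\})$, in time polynomial in the input size.

*Proof.* By Lemma 2 and Claim 1(b), a ladder with $S'$ free slots yields revenue at least $R(K)(k+S')/(128K)$. It therefore suffices to approximate $K$ by $\mathbf E[k+S']$.

Rescale so that $\Delta=1$. We guess $S=K-k\le km$. Here and below, guessing means trying every possibility and keeping the best ladder found. We may assume $S>4k$, since otherwise the empty ladder suffices.

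Take an optimal ladder and cap its lengths at $V$. Delete its first rung, and every rung that has no free slot or whose risk exceeds its number of free slots divided by $S$. This loses at most $k+S/4$ slots. Round each remaining number of free slots down to a power of two, $s$. We call the resulting rungs the *reference rungs*. They satisfy $S/4\le\sum s\le S$. Each has floor in $[1,V)$ and risk at most
$$\varepsilon_s=2s/S<1/2.$$

**Bundles.** A *type* is a triple $(d,w,s)$. An *offer* for this type is an item $i$ with a price $p=\max\{0,v-d-w\}$, where $v$ is $0$ or a support point of $v_i$. Put $L=\lceil k\log_2(1/\varepsilon_s)\rceil-k$, so that $1\le L\le2k\log_2m$. The *weight* and the *cost* of the offer are, respectively,
$$\min\Big\{L,\ \Big\lfloor k\log_2\frac1{\Pr[v_i-p<d+1]}\Big\rfloor\Big\},\qquad \Big\lceil\frac{k\Pr[v_i-p>d+w]}{\varepsilon_s}\Big\rceil.$$
A *bundle* is a set of at most $k-s$ offers, on distinct items, with total weight at least $L$ and total cost at most $2k$.

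Rounding a price down to the nearest offer leaves $\Pr[u_i>d+w]$ unchanged and does not increase $\Pr[u_i<d+1]$. Hence a reference rung, after lowering, gives a bundle of type $(d,w,s)$ whenever $d$ is at most its floor and $w$ is at least its length.

Conversely, call a set of at most $k-s$ offers on distinct items *acceptable* if it has weight at least $L-k$ and cost at most $360k$. Such a set is a rung of risk at most $4\varepsilon_s+360\varepsilon_s=728s/S$.

Our linear programs have a variable $x_B\ge0$ for each bundle of each permitted type, and the constraints $\sum_{B\ni i}x_B\le1$ for all items $i$. The other constraints depend only on the total value of each type. The bundles of one type are the paths of a polynomial-size acyclic graph, whose states record the number of items scanned, the number chosen, the weight capped at $L$, and the cost. We can thus solve the programs in flow variables and decompose each solution into polynomially many bundles.

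**Claim 3.** Consider candidates of types $(d_t,w_t,s_t)$, sorted by their floors $d_t>0$, and numbers $x_t\in[0,1]$ with
$$\sum_tx_ts_t\le2S,\qquad \sum_{u<t}x_u\min\{w_u,d_t\}\le5d_t\quad\text{for all }t.$$
Select the candidates independently with probabilities $\alpha x_t$, where $\alpha\le10^{-7}$. Suppose that the selected candidates receive item-disjoint sets. Suppose also that each candidate, conditioned on being selected, receives an acceptable set with probability at least $1/2$. Then we can build a ladder with $\mathbf E[k+S']\ge\frac{3\alpha}{16}\sum_tx_ts_t$.

*Proof.* Say that $t$ *fits* if the selected candidates before it have total length below $d_t$ and satisfy $\sum728s_u/S\le1/4$. By Markov's inequality, these conditions fail with probabilities at most $1/16$ and $1/4$. They are independent of whether $t$ is selected. So $t$ is selected, fits and has an acceptable set with probability at least $3\alpha x_t/16$. Keep these candidates, lower each to the total length of the kept ones before it, and delete the last. The result is a ladder. ∎

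**Proof of (b).** Permit all types in which $d\le V$, $w\le2V$ and $s\le k$ are in $\{1,2,4,\dots\}$. Require $\sum_Bs_Bx_B=S/4$ and, for every permitted floor $d$,
$$\sum_{B:\,d_B\le d}x_B\min\{w_B,d\}\le5d.$$
To see that this is feasible, round the floors of the reference rungs down and their lengths up. The rungs whose new floor is at most $d$, except the last of them, had total length below $2d$. The displayed constraint follows, and scaling down gives the equality.

Take a solution and shrink its bundles to be minimal, so that each has weight below $2L$. Use the bundles as candidates, with $\alpha=10^{-7}/\min\{k,\log_2m\}$. Remove every item that appears in more than one selected bundle. A selected bundle loses each of its items with probability at most $\alpha$.

If $\alpha=10^{-7}/k$, the bundle stays intact with probability at least $1/2$. Otherwise its expected loss of weight is at most $2\alpha L\le k/2$. In both cases it remains acceptable with probability at least $1/2$, and Claim 3 proves (b).

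For part (a) we need a better rounding. It applies when every candidate is fully served by the LP.

**Lemma 3.** Suppose that each candidate $a$ has a probability distribution on the bundles of its type, which uses item $i$ with probability $y_{ia}$. Assume $\sum_ay_{ia}\le1$ for all $i$. Select the candidates independently with probability $\alpha=10^{-7}$. In polynomial time, the selected candidates can be given item-disjoint sets such that each candidate, conditioned on being selected, has probability at least $1/2$ of receiving at most $k-s$ offers of weight at least $L$ and cost at most $360k$.

*Proof.* Candidate $a$ *owns* item $i$ if $y_{ia}>1/2$. An item has at most one owner. Every selected candidate draws 180 independent bundles. An item that it draws is *available* to it if it owns the item or no other candidate has drawn it. No item is available to two candidates.

For each available item, the candidate considers the heaviest offer that it drew. It takes the $k-s$ heaviest of these offers, or all of them if there are fewer. The size and cost bounds are immediate, so it remains to bound the weight.

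Fix a selected candidate and condition on one of its draws, $B$. A non-owned item of $B$ is *blocked* if another candidate drew it, or if it occurs in more than 120 of this candidate's draws. By the union bound and Hoeffding's inequality, this has probability at most
$$\gamma=180\alpha+e^{-10}<10^{-4}.$$

We show that, with probability at least $1-12\gamma$, there are multipliers for the offers of $B$ with the following properties:

- they equal 1 on owned items, vanish on blocked items, and lie in $[0,3/2]$ elsewhere;
- they sum to $|B|$;
- the weights, multiplied by them, sum to at least $L$.

This is trivial if all items of $B$ are owned. Otherwise, lay out the non-owned offers by decreasing weight on equal subintervals of $(0,1]$. Let $f$ be the resulting step function of weights, and let $Z$ be the part occupied by blocked items. Put $\kappa=f(5/6)$, $g=(f-\kappa)^+$ and $A=\int_0^{2/3}g$. Since $g$ is non-increasing and vanishes after $5/6$, we have $A\ge\frac45\int_0^1g$. By Markov's inequality, with probability at least $1-12\gamma$,
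$$|Z|\le\tfrac16\qquad\text{and}\qquad\int_{Z\cap(0,2/3]}g\le\tfrac A6.$$
The set $(0,5/6]\setminus Z$ then has measure at least $2/3$. Hence it supports a density $\mu\le3/2$ of integral 1 that equals $3/2$ on $(0,2/3]\setminus Z$. This density satisfies
$$\int\mu f\ \ge\ \kappa+\tfrac32\cdot\tfrac56A\ \ge\ \kappa+\int g\ \ge\ \int f.$$
The averages of $\mu$ over the subintervals are the required multipliers.

All 180 draws have such multipliers with probability at least $1-2160\gamma>1/2$. Average them over the draws. Each item receives a total of at most 1, because an unblocked non-owned item occurs in at most two thirds of the draws. We obtain a fractional choice of at most $k-s$ available items with weight at least $L$. The heaviest $k-s$ available items weigh at least as much. ∎

**Proof of (a).** For $0\le j<J$, *scale* $j$ consists of the reference rungs with floor in $[2^j,2^{j+1})$. Let $\sigma_j$ be their sum of $s$, rounded down to a multiple of $S/(8J)$. Then $S/8\le\sum\sigma_j\le S$, so the vector $\sigma$ has at most $2^{9J}$ possible values. Guess it, and discard the scales with $\sigma_j=0$. In each remaining scale the sum of $s$ is at most $2\sigma_j$. For each such scale, guess which of the following cases holds.

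1. *Some rung has $s\ge\sigma_j/16$.* Guess this $s$, which has at most six possible values. Let $j'$ be the next remaining scale, or $J$ if there is none. The rung has length at most $2^{j'+1}$. Permit only the type $(2^j,2^{j'+1},s)$, and require its total value to be 1.

2. *Every rung has $s<\sigma_j/16$.* Permit the types $(2^j,2^{j+1}s/\sigma_j,s)$ for all powers of two $s<\sigma_j/16$. Require $\sum s_Bx_B=7\sigma_j/16$ over these types. The rungs of the scale other than the last have total length at most $2^j$. Those among them that are too long for their type therefore have $\sum s\le\sigma_j/2$. The last rung has $s<\sigma_j/16$, so the rest can meet the requirement.

There are $2^{O(J)}$ guesses, which is polynomial in $V/\Delta$. For the correct guess the LP is feasible.

For a type of total value $x$, create $\lfloor x\rfloor$ candidates, each with the distribution $x_B/x$. In case 2, rounding down loses less than $\sigma_j/8$ slots, since the values of $s$ are distinct powers of two. Thus the candidates of scale $j$ have $\sigma_j/16\le\sum s\le2\sigma_j$ in both cases.

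The candidates of a scale $i$ have total length at most $2^{i'+1}$, and the indices $i'$ are distinct. So a candidate of scale $j$ is preceded by total length at most $2^{j+2}$ from earlier scales, and at most $2^j$ from its own. Lemma 3 and Claim 3, with all $x_t=1$, give $\mathbf E[k+S']=\Omega(S)$. This proves Theorem 2. ∎

## 5 Hardness of Approximation

**Theorem 3.** For some constant $\delta>0$, it is NP-hard to approximate $\mathsf{Opt}$ within a factor $1+\delta$. This holds for independent priors with supports of constant size, $k=3$ and $V/\Delta=O(m^2)$.

The revenue of a given mechanism can be computed by dynamic programming over the page, the buyer's favorite item and its value. Finding a $(1+\delta)$-approximate mechanism is therefore NP-hard as well.

*Proof.* We reduce from bounded three-dimensional matching, whose hardness of approximation is due to Kann [11]. We need the following form.

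**Fact** (Petrank [12])**.** There are constants $b$ and $\varepsilon_0\in(0,1)$ with the following property. Consider three-dimensional matching with three parts of size $n$, in which every element lies in at most $b$ triples. It is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\varepsilon_0)n$ triples.

**The instance.** Let $C=1000b$, and fix an integer $N$ with $15C^6/N^2\le\varepsilon_0/2$. Asymptotic notation refers to $n\to\infty$. Put
$$\phi=(N\lceil\sqrt n\rceil)^{-2},\quad \eta=C\sqrt\phi,\quad\Delta=C^3\phi,\quad\rho=C^4\phi,\quad I=(C+12b-6)\phi.$$
Give each triple a *label*, shared by its three elements. Add private labels until each element has exactly $b$ labels. The labels are distinct positive multiples of $\phi/n^2$, of size at most $3b\phi/n$. There are four kinds of items.

- There are $n+1$ *anchors*, each of value 3.
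- Each element of the first two parts gives a *middle item*. Its value is 0 with probability $\eta$ and $2-\Delta$ with probability $\phi/\eta$. For each of its labels $\lambda$, its value is $2+\lambda$ with probability $\phi$ and $2+\lambda+\Delta$ with probability $2\phi$. Otherwise its value is 2.
- Each element of the third part gives a *low item*. Its value is 0 with probability $C\phi$. For each of its labels $\lambda$, its value is $1-\lambda$ with probability $\phi$ and $1-\lambda-\Delta$ with probability $2\phi$. Otherwise its value is 1.
- There are $5n+2$ *prizes*, each of value $n$ with probability $\rho/n$ and 0 otherwise.

In this section the items of the first three kinds are called baits. Their *nominal* values are 3, 2 and 1, and their *losses* are 0, 1 and 2. A page is *standard* if its baits are one anchor, two middle items, or one low item. We then call it an anchor, middle or low page.

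The following quantities are defined with all prizes having value 0. Let $\ell_t$ be the largest nominal utility of a bait on page $t$, or $-\infty$ if there is no bait. Put $\ell_0=0$ and $g_t=\ell_t-\ell_{t-1}-\Delta$. Let $z_1=0$. When $\ell_{t-1}>0$, let $z_t$ be the expectation of the loss of the best item on pages $t-1$ and $t$, multiplied by the indicator of
$$\{U_{t-1}\ge\ell_{t-1},\ U_t<U_{t-1}+\Delta\}.$$

**Claim 4.** Let $t-2,t-1,t$ be an anchor, a middle and a low page, with $\ell_{t-2}>0$ and $g_{t-1},g_t\in[0,\Delta/4]$. Suppose that both middle items have nominal utility at least $\ell_{t-2}+\Delta$. Then:

- $z_{t-1}+z_t\ge I-o(1/n)$;
- if the middle and low items do not form a triple, then $z_{t-1}+z_t\ge I+\phi-o(1/n)$;
- if they form a triple with label $g_t$, and $g_{t-1}=0$, then $z_{t-1}+z_t=I+o(1/n)$.

*Proof.* The *offset* of the low item is $g_t$. The offset of a middle item is $\ell_t-\Delta$ minus its nominal utility. All three offsets lie in $[0,\Delta/2]$.

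The event defining $z_t$ requires a middle item above its nominal value or a low item below its nominal value. Each of these has probability $O(1/n)$. Up to an error of $o(1/n)$, we may therefore assume that exactly one of the three items is not nominal.

The value 0 of the low item contributes $C\phi$. Next consider an item with offset $g$ and one of its labels $\lambda$. Its deviation by $\lambda$ stops the buyer exactly when $\lambda>g$, and she then buys the low item. Its deviation by $\lambda+\Delta$ always stops her. She then buys a middle item if $\lambda\ge g$, and the low item otherwise. (At equal utility, the item of higher value has the higher price.) So the label contributes $2\phi$ if $\lambda=g$, and $4\phi$ otherwise. Hence
$$z_t=I+2\phi\cdot\#\{\text{items whose offset is not one of their labels}\}+o(1/n).$$

Suppose that $g_{t-1}>0$. With probability $\phi$, the cheaper middle item has value $2-\Delta$ and the other has value 0. The buyer then stops and buys the former, so $z_{t-1}\ge\phi$.

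If $g_{t-1}=0$, a buyer who stops at the middle page buys the anchor, so $z_{t-1}=0$. In this case all three offsets equal $g_t$, and they can all be labels only if the items form a triple. ∎

Put $\Gamma=3+n(5\rho-3\Delta-I)$.

**A perfect matching gives high revenue.** For each matched triple show an anchor, a middle and a low page, priced as in the last case of Claim 4. Finish with an anchor page, and set $g_t=0$ on all anchor pages. The largest $\ell_t$ is $3n\Delta+o(1)<1$, so the prices are non-negative. Fill the free slots with prizes at price $n-4$.

With probability $1-o(1)$, all prizes have value 0. Given this, the buyer pays at least $3-nI-3n\Delta-o(1)$ in expectation, and she stops early with probability at most $3C^2n\phi$. If exactly one prize is valuable and she sees it, she buys it. Each prize therefore earns at least $\rho(1-3C^2n\phi-o(1))$. By the choice of $N$,
$$\mathsf{Opt}\ge\Gamma-15C^6(n\phi)^2-o(1)\ge\Gamma-\tfrac12\varepsilon_0n\phi-o(1).\tag{1}$$

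**An upper bound for every mechanism.** Let page $t$ contain $e_t$ prizes. Let $\pi_t$ be the probability that it is seen when all prizes have value 0. The prizes earn at most $\sum_t\rho e_t\pi_t+o(1)$. Up to another $o(1)$, we may compute the revenue from baits with all prizes at value 0.

Call page $t$ *risky* if $\Pr[U_t<U_{t-1}+\Delta]\ge\eta/2$. Let $T$ be the first page that has $g_T<0$ or is the $\lceil n^{2/3}\rceil$-th risky page. The buyer continues past $T$ with probability $o(1)$. In the first case, she continues only if some bait on the last two pages is not nominal. In the second case, use the independence of the events $\{U_t<U_{t-1}+\Delta\}$ for pages of equal parity. We may thus discard the pages after $T$. For $1\le t<T$ we have $0<\ell_t\le3$, and $T=O(n)$.

The payment for a bait is at most $3+2\Delta$, minus its loss, minus the buyer's utility. For $t<T$, her final utility is at least $\ell_t$ with probability at least $\pi_t-o(1)$. Its expectation is therefore at least $\sum_{t<T}\pi_t(\Delta+g_t)-o(1)$.

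For $2\le t<T$, with probability at least $\pi_t-O(\phi)$ she sees page $t-1$ and has $U_{t-2}\le\ell_{t-2}$. This event is independent of pages $t-1$ and $t$. Together with $U_{t-1}\ge\ell_{t-1}$, it implies that she sees page $t$. So stopping at page $t$ contributes at least $\pi_t\min\{\rho,z_t\}-O(\phi\rho)$ to the expected loss. Altogether,
$$\mathsf{Rev}\le3+\sum_{t<T}y_t+o(1),\qquad y_t=\big(\rho e_t-\Delta-\min\{\rho,g_t+z_t\}\big)^+.$$

Give a *credit* of $2\rho-\Delta$ to each anchor and each low item, and of $(\rho-\Delta)/2$ to each middle item. The *deficit* of a page $t<T$ is the credit of its baits minus $y_t$. A bait that is not on these pages is *unused*, and its deficit is its credit. Then
$$\mathsf{Rev}\le\Gamma-(\text{total deficit})+o(1).\tag{2}$$

A standard page has deficit at least $\min\{\rho-\Delta,g_t+z_t\}$. A page whose only bait is a middle item is risky, and such pages have total deficit at least $-o(1)$. Every other non-standard page has deficit at least $\rho$.

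On a non-risky middle page $t$, both nominal utilities are at least $\ell_{t-1}+\Delta$. Otherwise the value 0 of the cheaper item would make the page risky.

**Small matchings force a large deficit.** Suppose that every matching has at most $(1-\varepsilon_0)n$ triples. Set aside the $o(n)$ baits on the first two pages, on risky pages, and on the two pages after a risky page. Among the other baits:

- a middle item is *misplaced* unless it lies on a middle page that follows an anchor page;
- a low item is *misplaced* unless it lies on a low page that follows a standard page.

Unused middle and low items count as misplaced. Let $d_1$ and $d_2$ be the numbers of misplaced middle and low items.

Each misplaced item can collect $\eta^2/6\ge I+\phi$ from the deficits, as follows. An unused item collects from its own deficit. An item on a non-standard page collects from that page. An item on a standard page that follows a non-standard page collects from the latter. The only remaining case is a middle page that follows a middle or low page. Both of its items have value 0 with probability $\eta^2$, so $z_t\ge(1-o(1))\eta^2$, and they collect from their own page. No page is charged more than five times.

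At most $d_1/2+o(n)$ low pages follow a middle page whose items are misplaced. At least $n-d_1/2-o(n)$ of the $n+1$ anchors precede middle pages, so at most $d_1/2+o(n)$ low pages follow an anchor page. The amounts collected therefore pay $I+\phi$ for each low item that is misplaced or lies on a page of these two kinds, with $o(n)$ exceptions.

Every other low item that was not set aside falls into one of two cases, and the pages involved have not yet been charged.

- Its page follows a low page. Then $z_t\ge(2-o(1))C\phi\ge I+\phi$.
- Its page ends a sequence of an anchor, a middle and a low page. If $g_{t-1}$ or $g_t$ exceeds $\Delta/4$, the last two pages have deficit above $I+\phi$. Otherwise Claim 4 applies.

The triples that arise in the second case form a matching. So the total deficit is at least $nI+\varepsilon_0n\phi-o(1)$, and (2) gives
$$\mathsf{Opt}\le\Gamma-\varepsilon_0n\phi+o(1).$$
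Since $n\phi\to N^{-2}$ and $\Gamma=\Theta(1)$, comparison with (1) proves the theorem. ∎

## 6 Observing the Cart

Suppose now that whenever the buyer continues, the seller learns which item is her current favorite. He may choose the next page and its prices as a function of these observations. The buyer behaves as before, so randomization does not help him. Let $\mathsf{Opt}_{\rm cart}$ be the supremum of his expected revenue.

**Theorem 4.**

(a) For fixed $k\ge3$ and all independent priors, $\mathsf{Opt}_{\rm cart}\le O_k\big(J\,m^{(k-2)/(2k-3)}\big)\cdot\mathsf{Opt}$.

(b) For fixed $k\ge3$ and infinitely many $m$, there are independent two-point priors with $V/\Delta=O(m^2)$ and $\mathsf{Opt}_{\rm cart}\ge\Omega_k\big(m^{(k-2)/(2k-3)}\big)\cdot\mathsf{Opt}$.

(c) For i.i.d. values and every $k$, $\mathsf{Opt}_{\rm cart}\le O(k^2)\cdot\mathsf{Opt}$.

*Proof.* Fix a policy of the seller, and define expensive items, baits and $X$ as in Section 3. By Claim 2 and Theorem 1, the policy earns at most
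$$64\big(3+\mathbf E[X]/K\big)\,\mathsf{Opt}.\tag{3}$$

A *history* $\nu$ is a sequence of carts that has positive probability. Conditioned on a non-empty history $\nu$, let $Y$ be the buyer's current utility and $U$ the utility of the page shown next. They are independent. Let $a_\nu$ be a median of $Y$ and $b_\nu$ a median of $U$. Let $\phi_\nu$ and $\phi'_\nu$ be the conditional probabilities that she stops at that page and at the one after it.

We use parameters $\varepsilon,\beta\in(0,1)$ and a non-decreasing function $c$ with $c(x)\ge x$. Let $D$ bound the length of every sequence in $[\Delta,V]$ that satisfies $x_{j+1}>c(x_j)$.

An item $i$ on the page shown at $\nu$ is *wide* if $\nu i$ is a history and $b_{\nu i}>c(a_\nu)$. Otherwise it is *narrow*. Let $\psi_\nu$ be the conditional probability that the buyer continues with a wide item in her cart. A non-empty history is *good* if
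$$\phi_\nu+\phi'_\nu\le\varepsilon,\qquad b_\nu\le c(a_\nu),\qquad\psi_\nu\le\beta.$$

**Lemma 4.** The expected number of visited histories that are not good is $O(1/\varepsilon+D/\beta)$. The page shown at a good history satisfies:

(i) $\Pr[\text{all baits have }u_i<a_\nu+\Delta]\le4\varepsilon$;

(ii) $\Pr[\text{all narrow baits have }u_i<a_\nu+\Delta]\le6\varepsilon+2\beta$;

(iii) $\sum_{i\text{ narrow}}\Pr[u_i>c(a_\nu)]\le4\varepsilon$.

*Proof.* The buyer stops once, so the expected sum of $\phi_\nu+\phi'_\nu$ over the visited histories is at most 2. The first condition thus fails at most $2/\varepsilon$ times in expectation.

If $b_\nu>c(a_\nu)$, then $U>c(Y)$ with probability at least $1/4$. This event occurs at most $D$ times in a run. So the second condition fails at most $4D$ times in expectation.

For any fixed values on the page,
$$\Pr[Y\le\min\{a_\nu,U-\Delta\}]\ge\tfrac12\Pr[Y\le U-\Delta].$$
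Hence with probability at least $\psi_\nu/2$, the buyer continues with a wide item and $Y\le a_\nu$. The following page then has utility above $c(Y)$ with probability at least $1/2$. Such a two-page increase occurs at most $2D$ times in a run. So the third condition fails at most $8D/\beta$ times in expectation.

Now let $\nu$ be good. We have $\Pr[U<a_\nu+\Delta]\le2\phi_\nu$, and (i) follows from Claim 2.

For (ii), suppose that all narrow baits have utility below $a_\nu+\Delta$ and all expensive items have negative utility. Then either $U<a_\nu+\Delta$ or the best item on the page is wide. These events have total probability at most $3\phi_\nu+\psi_\nu$, and Claim 2 again costs a factor of 2.

For (iii), note that $\Pr[U\le c(a_\nu)]\ge1/2$. By independence, the sum is at most twice the probability that $U>c(a_\nu)$ and the best item is narrow. If the buyer continues in this event, she stops at the following page with probability at least $1/2$. So the event has probability at most $\phi_\nu+2\phi'_\nu\le2\varepsilon$. ∎

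**Proof of (a).** Take
$$c(x)=\Big(1+\frac1{4K}\Big)x,\qquad\varepsilon=\frac1{200K},\qquad\beta=\frac{K^{-(k-2)/(k-1)}}{200}.$$
Then $D=O(KJ)$ and $\varepsilon\le\beta$.

Suppose that one run visits $2K$ good histories that each show an expensive item and have $a_\nu$ in the same interval $[d,2d)$. Their pages are item-disjoint. Raise the prices on each by $a_\nu-d$, and group the pages in pairs. From each pair we form a rung with floor $d$, length $d/(2K)$ and at most $k-1$ items.

If one of the two pages has $k-1$ narrow baits, these are all of its baits. By (i) and (iii), they form a rung of risk at most $8\varepsilon$.

Otherwise both pages have at most $k-2$ narrow baits. By (ii), some narrow bait of the second page falls below $d+\Delta$ with probability at most $(8\beta)^{1/(k-2)}$. Add it to the narrow baits of the first page. The risk is at most
$$(8\beta)^{(k-1)/(k-2)}+8\varepsilon\le16\varepsilon.$$

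After lowering, these $K$ rungs form a ladder with at least $K$ free slots. This contradicts the definition of $K$. Hence every run has at most $2KJ$ good histories that show an expensive item. By Lemma 4 and the bound $X\le m$,
$$\mathbf E[X]/K\le\min\big\{m/K,\ O_k(JK^{(k-2)/(k-1)})\big\}.$$
Use the first term if $K\ge m^{(k-1)/(2k-3)}$ and the second otherwise. Part (a) follows from (3).

**Proof of (b).** For an integer $n\ge2$, let $T=n^{2k-3}$, $W=n^{k-2}$, $H=10T$ and $\Delta=1$. There are $m=kT$ items:

- $(k-2)T$ *fragile* items, of value 0 with probability $1/n$ and $H$ otherwise;
- $T$ *jumpy* items, of value $H+W$ with probability $1/W$ and $H$ otherwise;
- $T$ *rare* items, of value $TH$ with probability $1/T$ and 0 otherwise.

The seller maintains an upper bound $h$ on the buyer's utility, starting from 0. Each page has $k-2$ fragile items at price $H-h-2$, a jumpy item at price $H-h-1$, and a rare item at price $TH/2$. The jumpy item guarantees that the buyer continues.

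If her cart holds a fragile item, the seller adds 2 to $h$. If it holds the jumpy item, he adds $W+1$. He ends the menu when it holds the rare item, or when a price would become negative.

The jumpy item beats the fragile ones with probability at most $2/W$, so the expected increase of $h$ is at most 4 per page. With probability at least $1/2$, the $T$ increases sum to at most $8T$, and all prices stay non-negative. Independently, some rare item is valuable with probability at least $1-1/e$. Hence $\mathsf{Opt}_{\rm cart}=\Omega(TH)$.

Now consider any ladder. A floor above $2H$ can be cleared only by a rare item, which happens with probability at most $k/T\le1/2$. So all floors are at most $2H$, and at most $2H/W+1=O(n^{k-1})$ rungs have length at least $W$.

Take a shorter rung with floor $d$ and a free slot. If it contains a jumpy item with $H-p_i\ge d+1$, its risk is at least $1/W$. Otherwise each of its at most $k-1$ items falls below $d+1$ with probability at least $1/n$. In both cases its risk is at least $n^{-(k-1)}$. It follows that $K=O_k(n^{k-1})$.

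Every item has $p_iq_i\le2H$ at every price, so Theorem 1 gives $\mathsf{Opt}=O_k(n^{k-1}H)$. The ratio is $\Omega_k(n^{k-2})$, which proves (b).

**Proof of (c).** If $m<kK$, the claim follows from (3) and $X\le m$. Assume $m\ge kK$. Let $H$ be the largest number with $\Pr[v_1\ge H]\ge1/(2k)$, and let $w=H/(2K)$. Take $\varepsilon=1/(100kK)$ and $\beta=1/(2k)$. Let $c(x)=x+w$ for $x\le H$, and $c(x)=\infty$ otherwise. Then $D=O(K)$.

Suppose that a good history $\nu$ shows an expensive item. All values on its page are at most $H$ with probability at least $1/2$. So (i) gives $a_\nu+\Delta\le H$.

Consider the cheapest item on the page, breaking ties by index. It is the best offer on the page whenever its value is a maximum, which has probability at least $1/k>\varepsilon+\beta$. It is therefore narrow. By (iii) and symmetry, every item on the page has $\Pr[u_i>a_\nu+w]\le4\varepsilon$.

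Thus the baits form a rung with floor $a_\nu$, length $w$, a free slot, and risk at most $8k\varepsilon\le1/(4K)$. Since $4\varepsilon<1/(2k)$, their prices are at least $H-a_\nu-w$. A common shift of the prices therefore moves the rung to any floor in $[0,H-w]$ and keeps the prices non-negative. Taking $K$ copies on distinct items gives a ladder with at least $K$ free slots, a contradiction.

So expensive items appear only at histories that are not good. Lemma 4 gives $\mathbf E[X]=O(k^2K)$, and (3) proves (c). ∎

## 7 Open problems

First, Theorem 2 does not give a polynomial-time constant approximation when $k$ is unbounded and $V/\Delta$ is superpolynomial. The only expensive step is the guess of a constant number of bits per scale.

Second, our constants are far from tight. The approximation ratio in Theorem 2 is very large, and the constant $\delta$ in Theorem 3 is very small. We also do not know whether the case $k=2$ has a PTAS.

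Finally, Theorem 4 measures the worst-case value of the cart but does not compute a near-optimal policy for each instance. An analogue of the effective page size for this seller would be a natural first step.
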